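# SAMPLE COMPLEXITY OF TAIL PROBABILITY ESTIMATION FOR THE MAXIMUM OF INDEPENDENT GENERALIZED PARETO RISKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many samples of $(X_1,\dots,X_d)$ are needed to estimate $p_x=\mathbb P(\max_j X_j>x)\in[p,1/2]$ within relative error $\delta$. The risks $X_j$ are independent and generalized Pareto, with known locations, unknown scales, and unknown shapes in $[\xi_0,1/2]$. Put $\tau_d=\min\{\log(d/p),1/\xi_0\}$. For $p\le 0.01$, $\delta\le1/4$, $0\le\xi_0\le 1/4$, and a fixed confidence level of at least $3/4$, the minimax sample size has order

$$\frac{\tau_1^2\log^2(1/p)}{\delta^2}+\tau_d^2\log\Big(1+\frac1{p\delta^2\tau_d^2}\Big).$$

With shapes bounded away from zero, any number of risks therefore costs the same order of samples as one. In general, for fixed $\delta$ and $p\to0$, the naive order $1/p$ can be improved if and only if $p\tau_d^2\to0$. If $p\tau_d^2\to\infty$, the naive estimator is optimal even in its leading constant when we then let $\delta\to0$.

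## 1 INTRODUCTION

Many rare events occur when any one of a large number of components exceeds a critical level, as with floods at gauged sites or overloads in a network. Each component has its own short record and its own tail. The naive estimator, which counts system failures, needs of order $1/p$ observations for a probability of size $p$. A common remedy is to model each tail by a generalized Pareto distribution (GPD).

Ahn et al. (2025) ask how many samples such an assumption saves for a single risk. They obtain sample sizes of order $\log^2(1/p)$ for Gaussian, exponential, and Pareto variables. For a GPD with shape $\xi\in(0,1/2)$, their bound for a Hill-type estimator has order $\log^{2+1/\xi}(1/p)$. From this bound and from experiments, they conclude that naive estimation may be preferable to extreme value methods. Their analysis concerns particular estimators, so it does not decide whether the GPD assumption itself can be without value.

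We decide this for $d$ independent, individually observed GPD risks with known locations and shapes in $[\xi_0,1/2]$. Propositions 5 and 8 give matching upper and lower bounds, uniformly in $p,\delta,d,\xi_0$ over the ranges in the abstract. Write $L=\log(1/p)$, and fix the accuracy and confidence. The result includes the following cases.

| Smallest shape | Number of risks | Order of minimax sample size |
|---|---|---|
| fixed $\xi_0>0$ | arbitrary | $L^2$ |
| $\xi_0=0$ | $\log d\le L^{3/2}$ | $L^4$ |
| $\xi_0=0$ | $L^{3/2}\le\log d\le p^{-c}$, fixed $c<1/2$ | $L\log^2 d$ |
| $\xi_0=0$ | $\log d\ge p^{-1/2}$ | $1/p$ |

In the first row, $d$ may be so large that many of the fitted distributions are grossly wrong, and simply combining the fitted tails then fails (Remark 1). In the last row, a correctly specified model with two parameters per risk gives no improvement in order over having no model. Proposition 9 extends this to the leading constant.

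For $d=1$, our rate is the one predicted by the classical asymptotics of Smith (1987) and de Haan and Ferreira (2006, Chapter 4). The contribution here is the dependence on $d$. In related work, Bai, Lam, and Engelke (2022) assess extreme value estimators numerically. Huang, Lam, and Liu (2024) study the data needed for sums of identically distributed inputs. Bai, Dieker, and Lam (2023) exhibit a curse of dimensionality for importance sampling from a known distribution. We know of no earlier minimax bounds for the present problem.

Our estimator repeatedly adds control variates obtained from a Stein identity. Such control variates appear in Henderson and Glynn (2002) and Oates, Girolami, and Chopin (2017), and geometric error reduction by repeated correction goes back to Halton (1962). Here the distribution is unknown. However, the identity is linear in the GPD parameters, and these can be estimated without bias by an observation of McRobie (2013). The lower bound combines sparse mixtures, as in Ingster (1997) and Donoho and Jin (2004), with the truncation method of Fuk and Nagaev (1971).

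Section 2 formulates the problem, Section 3 constructs the estimator, and Section 4 proves the lower bounds. Section 5 discusses their scope.

## 2 BACKGROUND

After subtracting the known location, $\mathrm{GPD}(\xi,\beta)$ has tail and density

$$\bar G(z)=\exp\Big(-\int_0^z\frac{dv}{a(v)}\Big),\qquad g(z)=\frac{\bar G(z)}{a(z)},\qquad a(z)=\beta+\xi z,\qquad z\ge0.$$

Let $X_j\sim\mathrm{GPD}(\xi_j,\beta_j)$, $j\le d$, be independent, with $\xi_j\in[\xi_0,1/2]$ and $\beta_j>0$. One sample is one copy of the whole vector. Throughout,

$$0<p\le 1/100,\qquad 0<\delta,\delta_0\le1/4,\qquad 0\le\xi_0\le1/4,\qquad d\ge1. \tag{1}$$

Let $N$ be the smallest number of independent samples for which some, possibly randomized, estimator $\hat p$ satisfies

$$\mathbb P(|\hat p-p_x|>\delta p_x)\le\delta_0\quad\text{for all parameters with } p\le p_x\le1/2. \tag{2}$$

The estimator may depend on $x$ and on the quantities in (1). Because the scales are free, $N$ does not depend on $x>0$, and giving each risk its own threshold leads to the same problem. With $1/0=\infty$, define

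$$L=\log\frac1p,\qquad \tau_d=\min\Big\{\log\frac dp,\frac1{\xi_0}\Big\},\qquad n_*=\frac{L^2\tau_1^2}{\delta^2}+\tau_d^2\log\Big(1+\frac1{p\delta^2\tau_d^2}\Big).$$

The letters $c,C,c_0,C_1,C_2$ denote positive universal constants, and $c,C$ may change between occurrences.

The naive estimator is the fraction of samples whose maximum exceeds $x$. By the Chernoff bound, it satisfies (2) with $C\log(1/\delta_0)/(p\delta^2)$ samples.

For lower bounds we use the squared Hellinger distance

$$H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2\le\int\frac{(f-f')^2}{f+f'}. \tag{3}$$

It is subadditive over products, and $H$ bounds the total variation distance (Tsybakov 2009, Section 2.4). Call $u<u'$ *separated* if $u'-u>\delta(u+u')$. No estimate is within relative error $\delta$ of two separated values.

**Remark 1** (Combining fitted tails). Consider a fitting procedure that, given $n$ observations from $\mathrm{GPD}(1/2,1)$, returns shape at least $0.4$ and scale at least $1/2$ with probability at least $1/2$. The Kullback–Leibler divergence of this law from $\mathrm{GPD}(1/4,1)$ is finite. Hence the same outcome has probability at least $e^{-Cn}$ under the latter law.

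Now give all $d$ risks the latter law, fix $p$, and choose $x\asymp d^{1/4}$ so that $p_x=p$. If $n\le c\log d$, then with probability tending to one the fitted exceedance probabilities sum to at least $c\,d\,e^{-Cn}x^{-5/2}\to\infty$. The plug-in estimate of $p_x$ thus tends to one as $d\to\infty$.

## 3 PARAMETRIC ESTIMATORS

We estimate each $q_j=\mathbb P(X_j>x)$ separately, with errors that remain proportional to $q_j$ on average. The index $j$ is omitted while a single risk is discussed.

### 3.1 Shape and Scale

We need one parameter estimator that concentrates well and another that is unbiased.

**Lemma 1.** From $n$ observations one can construct $\hat\xi\in[\xi_0,1/2]$ and $\hat\beta>0$ such that $\Delta=\min\{1,|\hat\xi-\xi|+|\hat\beta/\beta-1|\}$ satisfies $\mathbb E e^{c_0n\Delta^2}\le C$.

*Proof.* We use the estimator of Pickands (1975). Let $U,V$ be the empirical median and upper quartile. Their population values are $\beta(2^\xi-1)/\xi$ and $\beta(4^\xi-1)/\xi$, interpreted by continuity at $\xi=0$. Let $\hat\xi$ be the projection of $\log_2(V/U-1)$ onto $[\xi_0,1/2]$, and let $\hat\beta=U\hat\xi/(2^{\hat\xi}-1)$.

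By scaling, take $\beta=1$. Near the population quantiles, the density is bounded below and these formulas are Lipschitz, uniformly in $\xi$. Therefore $\Delta\le C\|G_n-G\|_\infty$, where $G_n$ is the empirical distribution function. The claim follows from $\mathbb P(\|G_n-G\|_\infty>u)\le2e^{-2nu^2}$ (Massart 1990). □

For $s\ge0$ and $u>0$, Lemma 1 gives

$$\mathbb Ee^{s\Delta}\le Ce^{Cs^2/n}, \tag{4}$$

$$\mathbb E(e^{s\Delta}-1)\le Cs/\sqrt n\quad\text{if } s\le\sqrt n, \tag{5}$$

$$\mathbb E[e^{s\Delta};\Delta\ge u]\le Ce^{-c_0nu^2/2}\quad\text{if } s\le c_0nu/2. \tag{6}$$

**Lemma 2.** From $m\ge4$ observations one can construct unbiased estimators $\tilde\xi,\tilde\beta$ with $\mathbb E(\tilde\xi-\xi)^2+\mathbb E(\tilde\beta/\beta-1)^2\le C/m$.

*Proof.* For four observations $Z_1,\dots,Z_4$, put

$$\xi^\circ=\log\frac{(Z_1-Z_2)^2}{Z_1Z_2},\qquad \beta^\circ=(2-\xi^\circ)\min(Z_3,Z_4).$$

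The first is a known-location form of an estimator of McRobie (2013). Given $M=\min(Z_1,Z_2)$, the variable $|Z_1-Z_2|$ has law $\mathrm{GPD}(\xi,a(M))$. Also, $\log(a(M)/\beta)$ is $\xi$ times an exponential variable of mean $1/2$. Thus $\mathbb E\log|Z_1-Z_2|=\mathbb E\log Z_1+\xi/2$, which gives $\mathbb E\xi^\circ=\xi$. The same representation bounds the second moment of $\xi^\circ$ uniformly.

The variable $\min(Z_3,Z_4)$ has law $\mathrm{GPD}(\xi/2,\beta/2)$, with mean $\beta/(2-\xi)$ and second moment at most $C\beta^2$. Hence $\beta^\circ$ is unbiased and has second moment at most $C\beta^2$. Averaging over disjoint groups of four completes the proof. □

### 3.2 Classifying the Risks

Rescale so that $x=1$. Until Proposition 5, assume $p\delta^2\tau_d^2<1$. Let $A$ be a sufficiently large universal constant, on which $c$ and $C$ do not depend. We use three independent batches of $n\ge A^2n_*$ samples each. Set

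$$k=\min\Big\{\lceil L\rceil,\Big\lceil\log\Big(1+\frac1{p\delta^2\tau_d^2}\Big)\Big\rceil\Big\},\qquad T=\sqrt{\frac n{Ak}},\qquad h_0=\frac1{2000L}.$$

Since $k\le2L$, $k\tau_d^2\le3n_*$, and $e^{-k}\le p+p\delta^2\tau_d^2$, we have

$$\sqrt n\ge\frac{AL\tau_1}{\delta},\qquad \sqrt{\frac A3}\max\Big\{\tau_d,\frac1\delta\Big\}\le T\le\sqrt{\frac nA},\qquad \frac{e^{-k}+p}{n}\le\frac{Cp\delta^2}{A^2}. \tag{7}$$

Let $\gamma=a(1)=\beta+\xi$ be the reciprocal of the hazard rate at the threshold. From $e^{-1/\beta}\le q\le1/2$ we get $\beta\le1/\log2$, so $\gamma<2$. Moreover,

$$\gamma z\le a(z)\le\gamma\quad\text{and}\quad \bar G(z)\le e^{-z/\gamma}\qquad\text{for }0\le z\le1. \tag{8}$$

Call the risk *regular* if $\gamma\ge1/T$. The other risks will prove negligible.

Apply Lemma 1 to the first batch, and put $\hat a(z)=\hat\beta+\hat\xi z$ and $\hat\gamma=\hat a(1)$. If $\Delta<1$, then $|\hat\gamma-\gamma|\le2\Delta$. We use the estimator of Section 3.3 on $\mathcal A=\{\hat\gamma>h_0\}$ and that of Section 3.4 on $\mathcal A^c$.

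Let $\mathcal M$ be the event that at least one of the following holds:

- $\Delta=1$;
- $\mathcal A$ occurs although $\gamma<h_0/2$;
- $\mathcal A^c$ occurs although $\gamma>2h_0$.

We claim that

$$\mathbb E[e^{s\Delta};\mathcal M]\le Ce^{-\sqrt n}\qquad\text{for }0\le s\le L\sqrt n. \tag{9}$$

For the first alternative, use (6) with $u=1$ and $\sqrt n\ge AL$. Each of the other two forces $\Delta\ge h_0/4$ and $\xi_0\le h_0$. Then $\tau_1=L$ and $\sqrt n\ge AL^2$, so (6) with $u=h_0/4$ gives (9).

### 3.3 Moderate Hazard Rates

On $\mathcal A$, let $y$ be the smallest point of $[p,1]$ for which $\hat D=\int_y^1dz/\hat a(z)\le L$. Define $\hat q$ as $e^{-\hat D}$ times the fraction of the third batch that exceeds $y$. The fitted model is thus used to extrapolate by a factor of at most $1/p$, however small $q$ may be.

**Lemma 3.** Let $Q=\sum_jq_j$. Then

$$\mathbb E\Big|\sum_{j\text{ regular}}(\hat q_j-q_j)\mathbb I_{\mathcal A_j}\Big|\le C\delta Q/A.$$

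*Proof.* Given the first batch, $\hat q$ has mean $\mu=qe^{D-\hat D}$, where $D=\int_y^1dz/a(z)$. Put $s=L(1+1/\gamma)$. We first show that $|D-\hat D|\le s\Delta$. If $\Delta<1$, this follows from $|\hat a/a-1|\le(1+1/\gamma)\Delta$ on $[0,1]$. If $\Delta=1$, it follows from $\hat D\le L$ and $D\le\gamma^{-1}\log(1/y)\le L/\gamma$.

For a regular risk, $s\le L\sqrt n$. If $\gamma<h_0/2$, then $\mathcal A\subseteq\mathcal M$ and (9) applies. Otherwise $1/\gamma\le4000\tau_1$, so $s/\sqrt n\le C\delta/A$ and (5) applies. Using (9) also for the event $\{\Delta=1\}$, we obtain

$$\mathbb E[|\mu-q|;\mathcal A]+\mathbb E[\mu;\mathcal A,\Delta=1]\le C\delta q/A. \tag{10}$$

It remains to control $\hat q-\mu$. When $\Delta=1$, its conditional mean absolute value is at most $2\mu$, which (10) covers.

Suppose $\Delta<1$. The conditional variance of $\hat q$ is at most $e^{-\hat D}\mu/n$. If $\hat D=L$, this equals $p\mu/n$. If $\hat D<L$, then $y=p$, and $\hat D\ge Ly/\hat a(y)$ because $z/\hat a(z)$ is increasing. Hence $y<\hat a(y)\le\hat\beta+y/2$, so $y<4\beta$. It follows that $\bar G(y)\ge e^{-4}$ and $e^{-\hat D}\le e^4\mu$.

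Let $S=\sum_{j\text{ regular}}\mu_j\mathbb I_{\mathcal A_j}$. By conditional independence, the terms with $\Delta_j<1$ have total conditional variance at most $(pS+e^4S^2)/n$. Their sum therefore has mean absolute value at most $C(p+\mathbb ES)/\sqrt n$. This is at most $C\delta Q/A$, by (7), (10), and $p\le Q$. □

### 3.4 Large Hazard Rates

When $\gamma$ is small, extrapolation is sensitive to the shape, and a small relative bias shared by many risks does not average out. We therefore construct an unbiased estimator. If $\psi$ is Lipschitz, $\psi(0)=0$, and $\psi'$ has compact support, then

$$\int\psi\,dG=\int_0^\infty\psi'(z)\bar G(z)\,dz=\int a\psi'\,dG. \tag{11}$$

So $a\psi'-\psi$ has mean zero. This remains true when $a$ is replaced by an independent unbiased estimate.

On $\mathcal A^c$, put $h=\max\{\hat\gamma,1/T\}$. This event requires $\xi_0\le h_0$. Hence $\tau_d\ge L$, and (7) gives $h\le h_0$. Split the second batch into $k$ blocks of size $m=\lfloor n/k\rfloor$. Apply Lemma 2 to block $i$ to obtain $\tilde a_i(z)=\tilde\beta_i+\tilde\xi_iz$. Starting from $w_0(z)=\mathbb I\{z>1\}$, define

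$$\psi_i(z)=\int_0^{10}w_{i-1}(z+hu)e^{-u}\,du,\qquad w_i=w_{i-1}+\tilde a_i\psi_i'-\psi_i,\qquad i=1,\dots,k.$$

Let $\hat q$ be the average of $w_k$ over the third batch.

**Lemma 4.** For a regular risk, $(\hat q-q)\mathbb I_{\mathcal A^c}$ has mean zero and variance at most $Cq(e^{-k}+p)/n$.

*Proof.* Differentiation gives, almost everywhere,

$$\begin{aligned}h\psi_i'&=\psi_i-w_{i-1}+e^{-10}w_{i-1}(\cdot+10h),\\ w_i&=e^{-10}w_{i-1}(\cdot+10h)+(\tilde a_i/h-1)\,h\psi_i'.\end{aligned} \tag{12}$$

By induction, $w_i$ and $\psi_i$ are bounded, vanish below $1-10ih\ge0.99$, and are constant above $1$. Thus $\psi_i'$ is supported on $[0.99,1]$, and (11) applies.

Write $\|\cdot\|$ for the norm of $L^2(G)$. On $[0.99,\infty)$ we have $-(\log g)'=(1+\xi)/a\le1.52/\gamma$. Therefore

$$\|w_{i-1}(\cdot+hu)\|\le e^{0.76\,uh/\gamma}\|w_{i-1}\|,\qquad0\le u\le10. \tag{13}$$

Put $r=2T\Delta$. Since $h,\gamma\ge1/T$ and $|h-\gamma|\le2\Delta$, both $|h/\gamma-1|$ and $|\gamma/h-1|$ are at most $r$. With $\nu_i=|\tilde\beta_i-\beta|+|\tilde\xi_i-\xi|$, we have

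$$\sup_{[0.99,1]}|\tilde a_i/h-1|\le r+0.01(1+r)+T\nu_i,\qquad \mathbb E(T\nu_i)^2\le\frac{CT^2}m\le\frac CA. \tag{14}$$

Suppose $r\le0.01$. The factor in (13) is then at most $e^{0.8u}$, so $\|\psi_i\|\le5\|w_{i-1}\|$ and $\|h\psi_i'\|\le7\|w_{i-1}\|$. By (12) and (14), the root mean square of $\|w_i\|$ over block $i$ is at most

$$(e^{-2}+7\times0.03)\|w_{i-1}\|\le e^{-1}\|w_{i-1}\|.$$

For arbitrary $r$, we have $\|h\psi_i'\|\le3e^{8(1+r)}\|w_{i-1}\|$, and that root mean square is at most $e^{C(1+r)}\|w_{i-1}\|$. Let $\mathbb E_1$ denote expectation given the first batch. Combining the two cases and using $\|w_0\|^2=q$ gives

$$\mathbb E_1\|w_i\|^2\le q\,e^{i(C_1T\Delta-2)}. \tag{15}$$

Now let $M_i=\int w_i\,dG$. By (11),

$$M_i-M_{i-1}=\int(\tilde a_i-a)\psi_i'\,dG.$$

Since $\psi_i$ does not involve block $i$, the sequence $M_i$ is a martingale starting at $q$, given the first batch. Hence $\mathbb E_1\hat q=q$.

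By the Cauchy–Schwarz inequality, $(M_i-M_{i-1})^2\le\nu_i^2h^{-2}\bar G(0.99)\|h\psi_i'\|^2$. By (8), $h^{-2}\bar G(0.99)\le C(1+r)^2e^{-1/(2\gamma)}$. Adding the sampling variance of the third batch and using (15), we obtain

$$\mathbb E_1(\hat q-q)^2\le\frac qn e^{k(C_2T\Delta-2)}+\frac{Cq}m e^{-1/(2\gamma)}\sum_{i=1}^ke^{i(C_2T\Delta-2)}. \tag{16}$$

We now average over the first batch. Because $kT^2/n=1/A$, (4) gives $(\mathbb Ee^{2iC_2T\Delta})^{1/2}\le Ce^i$ for $i\le k$. Furthermore,

$$e^{-1/(2\gamma)}\,\mathbb P(\mathcal A^c)^{1/2}\le Cp^2.$$

Indeed, the first factor is at most $p^2$ if $\gamma\le2h_0$, and otherwise (9) bounds the second. By the Cauchy–Schwarz inequality, the integral of (16) over $\mathcal A^c$ is at most $Cqe^{-k}/n+Cqp^2/m$. The result follows because $kp\le1$. □

### 3.5 The Maximum of the Risks

For the $i$th sample of the third batch, let $S_i$ be the number of risks that exceed the threshold. Since $Q-p_x=\mathbb E(S_i-1)^+$, we define

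$$\hat p=\sum_{j=1}^d\hat q_j-\frac1n\sum_{i=1}^n(S_i-1)^+.$$

**Proposition 5.** For the independent GPD model of Section 2, under (1), $N\le Cn_*\log(1/\delta_0)$.

*Proof.* If $p\delta^2\tau_d^2\ge1$, then $n_*\ge(\log2)/(p\delta^2)$ and the naive estimator suffices. Otherwise we use $\hat p$.

We have $p_x\le Q\le-\log(1-p_x)\le2p_x$. Independence gives $\mathbb E((S_i-1)^+)^2\le\mathbb E[S_i(S_i-1)]\le Q^2$. So the last term of $\hat p$ has mean absolute error at most $Q/\sqrt n$. By Lemmas 3 and 4, independence across risks, and (7), the total error from this term and the regular risks has mean absolute value at most $C\delta p_x/A$.

Suppose some risk is not regular. Then $1/\xi_0>T>\tau_d$, so $\tau_d=\log(d/p)$. By (7),

$$d\le pe^{T/4},\qquad 1/T<h_0/2,\qquad n=AkT^2\le3T^5.$$

By (8), the sum of $q_j$ over such risks is at most $de^{-T}\le\delta p/2$. For such a risk, $\hat q\ne0$ requires either $\mathcal M$ or a third-batch observation above $0.99$. The probability that this happens for any of them is at most

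$$d\big(Ce^{-\sqrt n}+ne^{-0.99T}\big)\le Ce^{-T/4}.$$

For large $A$, Markov's inequality now gives $\mathbb P(|\hat p-p_x|>\delta p_x)\le1/4$. The median of $C\log(1/\delta_0)$ independent repetitions satisfies (2). □

## 4 LOWER BOUNDS

Every distribution in this section can be taken to have shape strictly between $0$ and $1/2$, the range considered by Ahn et al. (2025).

### 4.1 A Single Risk

**Lemma 6.** Under (1), $N\ge cL^2\tau_1^2/\delta^2$.

*Proof.* Give the first risk scale one and shape either $\xi=1/\tau_1\le1/4$ or $\xi'=(1+u)\xi$, where $u=15\delta/L<1$. Let $\ell(v)=v^{-1}\log(1+vx)$, and choose $x$ so that $\ell(\xi)=L$. For $v\ge\xi$ we have $s=\log(1+vx)\ge\xi L\ge1$, and so

$$\frac{d\log\ell(v)}{d\log v}=-1+\frac{1-e^{-s}}s\in[-1,-1/e].$$

Thus $L/2\le\ell(\xi')\le L(1-u/5)=L-3\delta$. The two exceedance probabilities are separated and lie in $[p,\sqrt p\,]$. Give all other risks one fixed law, with scale so small that the two values of $p_x$ remain separated and below $1/2$.

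The Fisher information for the shape $v$ is $2/((1+v)(1+2v))\le2$. Hence one sample has $H^2\le(\xi'-\xi)^2$. An estimator satisfying (2) distinguishes the two models with both errors at most $1/4$. This forces $N(\xi'-\xi)^2\ge1/4$. □

### 4.2 Heavier Tails Hidden among Lighter Ones

We place a small fraction of heavier-tailed risks among many lighter-tailed ones. The heavier risks account for almost all of $p_x$, but they are hard to recognize unless they produce an observation near $x$.

Fix a large constant $B\ge16$, and define

$$\Lambda(u)=e^B\log\big(1+e^{-B}(e^u-1)\big)-u.$$

This function is convex, with $\Lambda(0)=\Lambda'(0)=0$. As $B\to\infty$, the values $\Lambda(B)$, $\Lambda(B-1)$, and $\Lambda'(B)$ are asymptotic to $e^B\log2$, $e^B\log(1+1/e)$, and $e^B/2$. We may therefore assume

$$\Lambda(B)\ge2B,\qquad\Lambda(B-1)\le\Lambda(B)/2,\qquad\Lambda'(B)\ge\Lambda(B)/2. \tag{17}$$

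Put $\rho=e^{-B}\tau_d$, $t=B\rho$, and $\eta=B^{-1/2}$. Suppose for now that

$$\rho\ge K_B\log\frac1{p\delta}, \tag{18}$$

where $K_B$ is sufficiently large and depends only on $B$.

Let $F=\mathrm{GPD}(1/\tau_d,1)$ and $G=\mathrm{GPD}(1/\rho,1)$, with densities $f$ and $g$. Both shapes belong to $[\xi_0,1/2]$. Under $G$, the variable $Y=-\log\bar G(X)$ is standard exponential. With $\phi(y)=\rho\Lambda(y/\rho)$, substitution gives

$$-\log\bar F(X)=Y+\phi(Y),\qquad W:=\log\frac{g(X)}{f(X)}=\phi(Y)-\log(1+\phi'(Y)).$$

Choose $x$ so that $\bar G(x)=e^{-t-\eta}$, and let $d'=\lceil p/(B\bar F(x))\rceil$. Since $-\log\bar F(x)\le\tau_d\log(1+e^{\eta/\rho})\le\tau_d$, we have $d'\le d$.

For $\lambda\in[1,5]$, define a prior as follows. Independently, each of the first $d'$ risks has law $G$ with probability

$$\varepsilon_\lambda=\frac{\lambda p}{d'\bar G(x)}\le5Be^{-\phi(t+\eta)}\le\frac12, \tag{19}$$

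and otherwise has law $F$. The remaining risks have a fixed law whose exceedance probabilities sum to at most $p/B$.

Let $b\le4p/B$ be the value of $-\log(1-p_x)$ when the first $d'$ risks all have law $F$. Each change to $G$ adds $\bar G(x)(1+O(e^{-\rho}))$ to this value. The number of changes is binomial, with mean $\lambda p/\bar G(x)\ge e^{3\rho}$. By Chebyshev's inequality, with prior probability at least $1-e^{-\rho}$,

$$-\log(1-p_x)=b+\lambda p\,(1+O(e^{-\rho})). \tag{20}$$

Under this prior, the length-$n$ records of the first $d'$ risks are independent, each with law

$$P_\lambda=(1-\varepsilon_\lambda)F^{n}+\varepsilon_\lambda G^{n},$$

where $F^n$ and $G^n$ are product measures. For one record, put $R=dG^n/dF^n$ and $\mathcal E=\{\max_{i\le n}Y_i\le t\}$.

**Lemma 7.** Assume (17), (18), $1\le n\le\rho^3$, and $\lambda\in[1,5]$. Then, for a constant $C_B$ depending only on $B$,

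$$\Gamma_\lambda:=d'\varepsilon_\lambda\Big(\varepsilon_\lambda+\mathbb E_{G^n}[\min(1,\varepsilon_\lambda R);\mathcal E]\Big)\le CBe^{-\sqrt B/4}\,np\,e^{C_Bn/\rho^2}.$$

*Proof.* Take $\theta=(t-\log n)/\phi(t)$. By (17) and (18), $B/(2\Lambda(B))\le\theta\le1$. We first show that

$$\mathbb E_G[e^{\theta W};Y\le t]\le1+\frac{C_B}{\rho^2}+\frac1n. \tag{21}$$

On $\{Y\le\sqrt\rho\}$, the variable $W$ is bounded by a constant depending on $B$, and Taylor's formula gives

$$W=\frac{\Lambda''(0)}\rho\Big(\frac{Y^2}2-Y\Big)+O_B\Big(\frac{(1+Y)^3}{\rho^2}\Big).$$

Since $\mathbb E(Y^2/2-Y)=0$, expanding $e^{\theta W}$ to second order shows that this region contributes at most $1+O_B(\rho^{-2})$.

On the remaining region, $W\le\phi(Y)$. Its contribution is at most $\int_{\sqrt\rho}^te^{J(y)}dy$, where $J(y)=\theta\phi(y)-y$ is convex. We have

$$J(0)=0,\qquad J(t-\rho)\le t/2-(t-\rho)\le-t/3,\qquad J(t)=-\log n.$$

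Convexity gives $J(y)\le-y/3$ on $[0,t-\rho]$. Since $t/3-\log n\ge\rho$, it also gives $J(y)\le-\log n-(t-y)$ on $[t-\rho,t]$. The integral is therefore at most $3e^{-\sqrt\rho/3}+1/n$, which proves (21).

Next, $\theta(\phi(t+\eta)-\phi(t))\ge\theta\eta\Lambda'(B)\ge\sqrt B/4$. Hence (19) gives

$$\varepsilon_\lambda\le\varepsilon_\lambda^\theta\le5Be^{-\sqrt B/4}\,ne^{-t}.$$

By (21) and $\min(1,z)\le z^\theta$,

$$\mathbb E_{G^n}[\min(1,\varepsilon_\lambda R);\mathcal E]\le\varepsilon_\lambda^\theta\, e^{1+C_Bn/\rho^2}.$$

Multiplying these bounds by $d'\varepsilon_\lambda=\lambda pe^{t+\eta}$ proves the lemma. □

**Proposition 8.** For the independent GPD model of Section 2, under (1), $N\ge cn_*$.

*Proof.* Fix a universal $B$ satisfying (17). If (18) fails, then $\tau_d\le C\tau_1\log(e/\delta)$. The second term of $n_*$ is then at most $C\tau_1^2L\log^3(e/\delta)\le CL^2\tau_1^2/\delta^2$, and Lemma 6 suffices.

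Assume (18). By Lemma 6, it is enough to bound $N$ below by a multiple of the second term of $n_*$. This is immediate if $N>\rho^3$. So suppose $n=N\le\rho^3$.

Take $\lambda=2$ and $\lambda'=2+10\delta$. On the events in (20), the values of $p_x$ under the two priors lie in $[p,1/2]$. They differ by more than $8\delta p$ and sum to less than $8p$, so they are separated. An estimator satisfying (2) thus yields a test between the priors with both errors at most $1/4+e^{-\rho}$. Consequently, $d'H^2(P_\lambda,P_{\lambda'})\ge c$.

Write $\varepsilon=\varepsilon_\lambda$. With respect to $F^n$, the two densities differ by $5\delta\varepsilon(R-1)$, and their sum is at least $1+\varepsilon R$. By (3) and $(R-1)^2\le R^2+1$,

$$H^2(P_\lambda,P_{\lambda'})\le25\delta^2\varepsilon\big(\varepsilon+\mathbb E_{G^n}\min(1,\varepsilon R)\big).$$

Lemma 7 and $G^n(\mathcal E^c)\le ne^{-t}$ now imply

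$$np\delta^2e^{Cn/\rho^2}\ge c.$$

With $v=n/\rho^2$, this gives $1/(p\delta^2\rho^2)\le c^{-1}ve^{Cv}\le e^{(C+1/c)v}-1$. Therefore $n\ge c\rho^2\log(1+1/(p\delta^2\rho^2))$. The result follows because $\rho=e^{-B}\tau_d$. □

For fixed $\delta,\delta_0$ and $p\to0$, the first term of $n_*$ is $o(1/p)$. Propositions 5 and 8 therefore show that $N=o(1/p)$ if and only if $p\tau_d^2\to0$.

### 4.3 Optimality of the Naive Estimator

Let $z$ be the upper $\delta_0/2$ quantile of the standard normal distribution. The usual sample size for the naive estimator is $z^2/(p\delta^2)$.

**Proposition 9.** In the model of Section 2, fix $\delta_0\le1/4$. Let $d$ and $\xi_0\in[0,1/4]$ depend on $p$ so that $p\tau_d^2\to\infty$ as $p\to0$. Then

$$\lim_{\delta\to0}\liminf_{p\to0}p\delta^2N=\lim_{\delta\to0}\limsup_{p\to0}p\delta^2N=z^2,$$

and the naive estimator attains this value.

*Proof.* Let $Z$ be standard normal. By the Berry–Esseen theorem, the naive estimator fails with probability at most $\mathbb P(|Z|>\delta\sqrt{np})+C/\sqrt{np}$ for every $p_x\in[p,1/2]$. This gives the upper bound.

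For the lower bound, fix $\delta$ and take $n=N$. Pass to a sequence $p\to0$ along which $np\to\kappa:=\liminf pN$. By Propositions 5 and 8, $\kappa\delta^2$ lies between positive constants depending only on $\delta_0$. For each fixed $B$, condition (18) eventually holds and $n/\rho^2\to0$.

Put $\pi=G^n(\mathcal E^c)=(1+o(1))ne^{-t}$, and define

$$P'_\lambda=(1-\varepsilon_\lambda\pi)F^n+\varepsilon_\lambda\pi\,G^n(\,\cdot\mid\mathcal E^c).$$

With respect to $F^n$, the densities of $P_\lambda$ and $P'_\lambda$ differ by $\varepsilon_\lambda(R\,\mathbb I_{\mathcal E}-(1-\pi))$. Their sum is at least $1+\varepsilon_\lambda R$. By (3) and Lemma 7,

$$d'H^2(P_\lambda,P'_\lambda)\le\Gamma_\lambda\le C\kappa Be^{-\sqrt B/4}+o(1).$$

A collection of $d'$ independent records from $P'_\lambda$ can be generated from a single $\mathrm{Binomial}(d',\varepsilon_\lambda\pi)$ count, without knowing $\lambda$. Choose that many risks uniformly and draw their records from $G^n(\cdot\mid\mathcal E^c)$. Draw the others from $F^n$. The count converges in total variation to $\mathrm{Poisson}(\lambda\kappa e^\eta)$, uniformly in $\lambda$.

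By (20), with prior probability tending to one, $\lambda-o(1)\le p_x/p\le\lambda+4/B+o(1)$. Apply an estimator satisfying (2) to the generated records, and set $\hat\lambda=\hat p/p$. Choose $B$ large and then $p$ small. We obtain a randomized estimator based on one $\mathrm{Poisson}(\lambda\kappa)$ observation with

$$\mathbb P\big(|\hat\lambda-\lambda|>(\delta+\delta^2)\lambda\big)\le\delta_0+\delta\qquad\text{for all }\lambda\in[1+\delta,2]. \tag{22}$$

Finally, let $\delta\to0$ along any sequence with $\kappa\delta^2\to\sigma^2$. Write $\lambda=1+\delta u$, where $u\in[1,U]$ and $U$ is fixed. Add independent uniform noise on $[0,1]$ to the count, subtract $\kappa$, and divide by $\kappa\delta$. No information is lost, and by the local limit theorem the result converges in total variation to $\mathcal N(u,\sigma^{-2})$.

Inequality (22) estimates $u$ within $1+o(1)$ with failure probability at most $\delta_0+o(1)$. In the normal model with a uniform prior on $[1,U]$, the least possible probability of an error exceeding one tends to $\mathbb P(|Z|>\sigma)$ as $U\to\infty$. Hence $\mathbb P(|Z|>\sigma)\le\delta_0$, that is, $\sigma\ge z$. □

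## 5 CONCLUSION

For the maximum of independent GPD risks, the value of the distributional assumption is governed by $\tau_d=\min\{\log(d/p),1/\xi_0\}$. Beyond the cost of fitting a single risk, each further block of order $\tau_d^2$ samples reduces the variance of counting exceedances by a constant factor. The lower bound shows that the resulting sample size cannot be improved in order. When $p\tau_d^2\to\infty$ at fixed accuracy, the naive estimator succeeds before one such block has been collected. The caution expressed by Ahn et al. (2025) then applies to every estimator, although this regime needs both very many risks and shapes close to zero.

The lower bounds extend to any larger model, whereas the upper bound uses independence and exact GPD marginals. We have not determined the joint dependence on $\delta_0$ and $d$. The constants in Section 3 are large, and we make no claim about numerical performance at moderate $p$.
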